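# Replacing the likelihood by a contrast in models built from Poisson grains: How much information must be lost? Applications to Boolean, shot-noise and cluster models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean models, shot-noise surfaces and Poisson cluster processes superpose random grains by union, sum or maximum. Their likelihood is usually intractable, so they are fitted with contrasts. We consider such a stationary model, observed in a growing cube in dimension $d$, and denote by $r$ the radius of a grain. We prove that the exact likelihood is locally asymptotically normal at every finite grain intensity under which $r^d(\log r)^{d+2}$ is integrable. This allows long-range dependence, and nothing is assumed about the law of the hidden grains given the data. If $r^{2d}$ is integrable, the whole information is carried by empirical averages of characters, such as void probabilities and Laplace functionals, provided that the characters generate the observations. For smooth identifiable parametric families whose radii and scores have all moments, we deduce the asymptotic normality of the maximum likelihood estimator and a Bernstein–von Mises theorem. For these families we also build calibrated contrasts, computed from integrals over a single grain, whose posterior distribution is asymptotically as close as desired to the exact one.

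**Key words.** Bernstein–von Mises theorem; Boolean model; Local asymptotic normality; Quasi-Bayesian estimation; Shot noise.

# 1 Introduction

Many spatial models are built by throwing grains according to a Poisson process and recording only their superposition. The union of the grains gives a Boolean model, their summed heights give a shot-noise surface, and pooled clusters of points give a Neyman–Scott process. The likelihood is an integral over all the arrangements of grains which could have produced the data. It can sometimes be approximated by conditional simulation (van Lieshout and van Zwet, 2001), but it is more often replaced by a contrast.

Soubeyrand et al. (2008) inserted a contrast in the Bayes formula and applied the resulting contrast-based (CB) posterior distribution to a shot-noise model of soil roughness. This distribution is calibrated when the limit Hessian $I_\theta$ of the contrast equals the limit variance $\Gamma_\theta$ of its gradient; see also Chernozhukov and Hong (2003). They left open how to find a calibrated contrast which is computable and retains most of the information in the data. To answer, one must first know how much information the data contain. Earlier work falls into three groups.

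- Moment and minimum contrast estimators are known to be asymptotically normal for Boolean models (Heinrich, 1993; Molchanov and Stoyan, 1994; Molchanov, 1997) and cluster processes (Waagepetersen and Guan, 2009). A CB–posterior distribution can be adjusted to the variance of its estimator (Ribatet et al., 2012; Stoehr and Friel, 2015; Frazier et al., 2023). These results do not say how far that variance is from the best possible one.

- Efficiency bounds follow from local asymptotic normality (LAN). Le Cam and Yang (1988) studied when LAN survives a loss of information, notably for independent observations. Efficiency has also been established for hidden Markov chains (Bickel et al., 1998), for fully observed Gibbs fields in regular regimes (Janžura, 1997), and for certain hidden fields (Lai and Lim, 2015; Lee et al., 2025). The usual route for hidden models needs the hidden variables to decorrelate given the data. This can fail in dimension two, even when they are independent a priori (Rebeschini and van Handel, 2015).

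- For independent observations, matching the characteristic function at many points is nearly efficient (Feuerverger and McDunnough, 1981). Our contrast is a spatial version of that idea.

We know of no published LAN theorem for the exact likelihood of a Boolean model in dimension two or more. We prove one for Poisson superpositions in general. It holds at every finite grain intensity for which $r^d(\log r)^{d+2}$ is integrable, and for nonparametric perturbations of that intensity (Theorem 1). Up to the logarithm, this is the condition under which a Boolean model of balls does not cover the whole space. Under the same condition, the information per unit volume is positive in every direction which moves the law of some finite window at first order (Theorem 2).

The proof rests on one feature of these models. Raising the intensity amounts to superposing an independent field on the data, and this cannot increase the Fisher information, a principle familiar for convolutions (Stam, 1959). We combine this upper bound with a lower bound obtained from independent blocks. Together they give the expansion of the likelihood ratio when grains are added. The ratio is essentially a conditional Laplace transform, so the expansion extends to perturbations of either sign.

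We then return to contrasts, assuming that the observations are generated by characters. If $r^{2d}$ is integrable, averages of characters exhaust the information (Theorem 3). In smooth identifiable families whose radii and scores have all moments, weighted least squares on $k$ characters is calibrated for large $k$. Its posterior distribution approaches the exact one when the window, and then $k$, grow (Theorem 4). We obtain no rate in $k$, and we construct no estimator in the long-range case.

Section 2 presents the models. Section 3 contains the results and their proofs. Section 4 treats the soil roughness model, the Boolean model and the Thomas process.

# 2 Recall: Poisson superpositions and contrasts

## 2.1 Model and assumptions

Let $(E,\oplus)$ be a commutative semigroup with neutral element $0$, equipped with a $\sigma$-field for which $\oplus$ is measurable. Let $\mathbb M$ be a standard Borel space of marks. A mark $m$ determines, measurably, an integer radius $r(m)\ge1$ and values $\gamma_j(m)\in E$, $j\in\mathbb Z^d$, with $\gamma_j(m)=0$ for $|j|>r(m)$. Distances in $\mathbb Z^d$ are taken in the supremum norm. The point $x=(i,m)$ has germ $i$ and carries the grain $\gamma^x=(\gamma_{j-i}(m))_{j\in\mathbb Z^d}$.

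Given a measure $\nu$ on $\mathbb M$, let $\lambda$ be the product of the counting measure on $\mathbb Z^d$ and $\nu$. Let $\xi$ be a Poisson process with intensity $\lambda$. The field is

$$Y=\bigoplus_{x\in\xi}\gamma^x .$$

It is observed on $\Lambda_n=\{1,\dots,n\}^d$. We write $t=n^d$ and $\mathcal F_n=\sigma(Y_{\Lambda_n})$, and $\tau_i$ denotes the shift by $i$.

The restriction $Y_B$ depends only on the points of $\xi$ in $A(B)=\{(i,m):\operatorname{dist}(i,B)\le r(m)\}$. We put $A_n=A(\Lambda_n)$, so that $\lambda(A_n)=\int(n+2r)^d\,d\nu$.

A *character* is a measurable map $\chi:E\to[0,1]$ with $\chi(0)=1$ and $\chi(y\oplus y')=\chi(y)\chi(y')$; see Davydov et al. (2008) for this way of treating sums, maxima and unions together. Each result uses some of the following assumptions.

$H_1$ : $\int r^d(1+\log r)^{d+2}\,d\nu<\infty$.

$H_2$ : $\int r^{2d}\,d\nu<\infty$.

$H_3$ : a countable family of characters generates the $\sigma$-field of $E$.

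Assumption $H_2$ implies $H_1$. Under $H_1$, the measure $\nu$ is finite and each site is reached by finitely many grains.

A *local character* is a finite product $\chi(Y)=\prod_a\chi_a(Y_{j_a})$ of characters from the family in $H_3$. Put $\Psi(\chi)=\int\{1-\chi(\gamma^x)\}\,\lambda(dx)$. The Laplace functional of $\xi$ gives

$$\mathbb E\chi(Y)=e^{-\Psi(\chi)},\qquad \operatorname{cov}\{\chi(Y),\chi'(Y)\}=e^{-\Psi(\chi\chi')}-e^{-\Psi(\chi)-\Psi(\chi')}.\tag{1}$$

We use two other standard facts (Last and Penrose, 2017). With $D_x\Phi=\Phi(\xi+\delta_x)-\Phi(\xi)$, they are the Mecke formula and the Poincaré inequality:

$$\mathbb E\sum_{x\in\xi}u(x,\xi-\delta_x)=\int\mathbb E\,u(x,\xi)\,\lambda(dx),\qquad \operatorname{var}\Phi\le\int\mathbb E(D_x\Phi)^2\,\lambda(dx).$$

Finally, if $\Phi$ and $\Phi'$ are bounded functions of the restrictions of $\xi$ to $A$ and $A'$, then

$$|\operatorname{cov}(\Phi,\Phi')|\le4\|\Phi\|_\infty\|\Phi'\|_\infty\,\lambda(A\cap A').\tag{2}$$

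Indeed, deleting the points in $A\cap A'$ from the argument of $\Phi$ makes it independent of $\Phi'$, and changes it with probability at most $\lambda(A\cap A')$.

## 2.2 Contrast-based posterior distribution

For a contrast $U_n$ and a prior density $c$ on $\Theta\subset\mathbb R^p$, the CB–posterior density is proportional to $\exp\{-tU_n(\alpha)\}c(\alpha)$. Its mode is the CB–MAP (maximum a posteriori) estimator. At the true value $\theta$, we define $I_\theta$ and $\Gamma_\theta$ through the expansion

$$tU_n(\theta+h/\sqrt t)-tU_n(\theta)=-h'G_n+\tfrac12h'I_\theta h+o_P(1),\qquad G_n\to\mathcal N(0,\Gamma_\theta)\text{ in law}.$$

The contrast is *calibrated* if $\Gamma_\theta=I_\theta$.

## 2.3 Examples

Models on $\mathbb R^d$ fit this description by cutting space into unit cells. The position of the germ within its cell is then part of the mark.

**Boolean model.** Here $E$ is the set of closed subsets of $[0,1]^d$, with its usual $\sigma$-field, and $\oplus$ is the union. The characters are the indicators of missing a closed box with rational corners, possibly degenerate. For a pixel image, take $E=\{0,1\}$.

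**Shot noise and Boolean random function.** For heights measured on a grid, $E=[0,\infty)$. If $\oplus$ is the sum, the single character $e^{-y}$ suffices for $H_3$. If $\oplus$ is the maximum, take the characters $1\{y\le s\}$ with $s\ge0$ rational.

**Poisson cluster process.** Here $E$ is the set of finite counting measures on $[0,1)^d$ and $\oplus$ is the sum. The characters are $e^{-y(B)}$, where $B$ is a rational box.

# 3 Comparing the likelihood with a contrast

## 3.1 Local asymptotic normality of the exact likelihood

Let $\mathcal H=L^2(r^d\nu)$. For $g\in\mathcal H$, viewed also as a function of $(i,m)$, define the complete score, the observed score and the information per site by

$$S_n(g)=t^{-1/2}\int_{A_n}g\,d(\xi-\lambda),\qquad\Delta_n(g)=\mathbb E\{S_n(g)\mid\mathcal F_n\},\qquad\mathcal I_n(g)=\mathbb E\,\Delta_n(g)^2 .$$

Then

$$\mathcal I_n(g)\le\mathbb E\,S_n(g)^2=\int(1+2r/n)^dg^2\,d\nu\le3^d\|g\|_{\mathcal H}^2,\tag{3}$$

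and $\mathbb E\,S_n(g)^2$ tends to $v(g)=\int g^2\,d\nu$.

**Theorem 1.** *Assume $H_1$ and let $g\in\mathcal H$.*

*(i) The limit $\mathcal I(g)=\lim\mathcal I_n(g)$ exists and is a continuous quadratic form on $\mathcal H$. Moreover, $\Delta_n(g)\to\mathcal N(0,\mathcal I(g))$ in law.*

*(ii) The conditional law of $S_n(g)-\Delta_n(g)$ given $\mathcal F_n$ converges weakly, in probability, to $\mathcal N(0,v(g)-\mathcal I(g))$.*

*(iii) Let $\nu_n=\{1+g_n/(2\sqrt t)\}^2\nu$, where $g_n\to g$ in $\mathcal H$. Under $\nu$, the likelihood ratio $L_n$ of $\nu_n$ against $\nu$, based on $Y_{\Lambda_n}$, satisfies*

$$\log L_n=\Delta_n(g)-\tfrac12\mathcal I(g)+o_P(1).\tag{4}$$

Since $\Delta_n$ is linear in $g$, the convergence in (i) holds jointly for finitely many directions. The convolution and local minimax theorems therefore apply. With $g=1$, part (ii) says that the number of grains is asymptotically Gaussian given their superposition.

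*Proof of Theorem 1.* We first recall what happens when $\xi$ is observed on $A_n$. With $u_n=g_n/(2\sqrt t)$, the likelihood ratio is

$$\mathcal L_n=\prod_{x\in\xi\cap A_n}(1+u_n)^2\,\exp\Big\{-\int_{A_n}(2u_n+u_n^2)\,d\lambda\Big\}.$$

Convergence in $\mathcal H$ gives $\int_{A_n}u_n^2\,d\lambda\to v(g)/4$, and $\int_{A_n}u_n^2\,1\{|u_n|>\epsilon\}\,d\lambda\to0$ for every $\epsilon>0$. Hence, over the points of $\xi\cap A_n$, $\max|u_n|\to0$ and $\sum u_n^2\to v(g)/4$ in probability. Expanding the logarithm, we get

$$\log\mathcal L_n=S_n(g)-\tfrac12v(g)+o_P(1),\qquad L_n=\mathbb E(\mathcal L_n\mid\mathcal F_n).\tag{5}$$

In Steps 1 to 4, $g$ is bounded and is dropped from the notation. The cumulant of order $q\ge2$ of $S_n$ is $t^{-q/2}\int_{A_n}g^q\,d\lambda$. Thus every moment of $S_n$, and hence of $\Delta_n$, is bounded in $n$. In Steps 1 and 2, the constants depend only on $d$, on $\sup|g|$ and on an upper bound for the integral in $H_1$.

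*Step 1: removing the large grains.* Suppose that two observations $X$ and $X'$ coincide outside an event of probability at most $\epsilon$. We claim that, for a random variable $S$,

$$\big|\,\|\mathbb E(S|X)\|_2^2-\|\mathbb E(S|X')\|_2^2\,\big|+\|\mathbb E(S|X)-\mathbb E(S|X')\|_2^2\le C\epsilon^{4/5},\tag{6}$$

where $C$ depends only on a bound for $\mathbb ES^{18}$. We may assume $0<\epsilon<1$. Let $\bar S$ be $S$ clipped to $[-M,M]$, with $M=\epsilon^{-1/10}$. Then $\|S-\bar S\|_2\le CM^{-8}=C\epsilon^{4/5}$, so it is enough to treat $\bar S$.

Write $\mathbb E(\bar S|X)=\phi(X)$ and $\mathbb E(\bar S|X')=\phi'(X')$, with $|\phi|,|\phi'|\le M$. Let $e$ and $e'$ be the mean squared errors of these two predictors. By orthogonality,

$$e'+\|\phi(X')-\phi'(X')\|_2^2=\|\bar S-\phi(X')\|_2^2\le e+4M^2\epsilon .$$

By symmetry, $|e-e'|\le4M^2\epsilon$, and therefore $\|\phi(X')-\phi'(X')\|_2^2\le8M^2\epsilon$. Also $\|\phi(X)-\phi(X')\|_2^2\le4M^2\epsilon$. Since $M^2\epsilon=\epsilon^{4/5}$, this proves (6).

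Let $Y^\rho$ be the superposition of the grains with $r\le\rho$. Put $\Delta_n^\rho=\mathbb E(S_n\mid Y^\rho_{\Lambda_n})$ and $\mathcal I_n^\rho=\mathbb E(\Delta_n^\rho)^2$. Inequality (6) compares them with $\Delta_n$ and $\mathcal I_n$, with

$$\epsilon=\epsilon(n,\rho)=\int_{r>\rho}(n+2r)^d\,d\nu .$$

Take $\rho_n=\lceil n(\log n)^{-1-1/(2d)}\rceil$. For $r>\rho$ we have $N+2r\le(N/\rho+2)r$. Hence $H_1$ gives, for large $n$,

$$\epsilon(N,\rho_n)\le CK^d(\log n)^{-3/2}\qquad\text{whenever }K\ge1\text{ and }N\le Kn.\tag{7}$$

*Step 2: convergence of the information.* If $N\ge k(n+2\rho)$, then $\Lambda_N$ contains $k^d$ cubes $B_a$ of side $n$ at mutual distances greater than $2\rho$. The sets $A^\rho(B_a)=A(B_a)\cap\{r\le\rho\}$ are disjoint. Put

$$s_a=n^{-d/2}\int_{A^\rho(B_a)}g\,d(\xi-\lambda),\qquad w_a=\mathbb E(s_a\mid Y^\rho_{B_a}).$$

The pairs $(s_a,w_a)$ are independent and identically distributed, and $w_a$ has the law of $\Delta_n^\rho$. The part of $S_N$ coming from outside these sets is centered and independent of the blocks. Therefore

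$$\mathbb E\big\{\Delta_N^\rho\mid (Y^\rho_{B_a})_a\big\}=(n/N)^{d/2}\sum_aw_a,\qquad\mathcal I_N^\rho\ge(kn/N)^d\,\mathcal I_n^\rho.\tag{8}$$

We use (8) twice. First take $k=2$, $\rho=\rho_N$ and cubes of side $N'=\lfloor N/2\rfloor-2\rho_N$. For large $N$ we have $N/3\le N'\le N/2$, and (6) and (7) give

$$\mathcal I_N\ge\mathcal I_{N'}-C(\log N)^{-\beta},\qquad\beta=\min\{6/5,\,1+1/(2d)\}>1.$$

Next let $K=(\log n)^{1/d}$ and $Kn\le N<3Kn$. Take $\rho=\rho_n$ and $k=\lfloor N/(n+2\rho_n)\rfloor$. Then $kn/N\ge1-2\rho_n/n-1/K$, and we obtain

$$\mathcal I_N\ge\mathcal I_n-C\{1/K+(\log n)^{-2/5}\}.$$

Starting from any $N\ge Kn$, iterate $N\mapsto N'$ until the side falls in $[Kn,3Kn)$. The errors of these iterations add up to at most $C\sum_{i\ge0}(\log n+i\log2)^{-\beta}$. Consequently there is a sequence $\omega(n)\to0$, with the same dependence as the constants, such that

$$\liminf_{N\to\infty}\mathcal I_N\ge\mathcal I_n-\omega(n).\tag{9}$$

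The bounded sequence $\mathcal I_n$ thus has a limit $\mathcal I$.

*Step 3: joint normality of the two scores.* In the construction of Step 2, take $\rho=\rho_N$, $k=\lfloor\sqrt{\log N}\rfloor$ and $n=\lfloor N/k\rfloor-2\rho$. As $N\to\infty$, we have $kn/N\to1$ and $\epsilon(N,\rho)\to0$. Hence $\mathcal I_N^\rho$ and $\mathcal I_n^\rho$ tend to $\mathcal I$, and $\|\Delta_N-\Delta_N^\rho\|_2\to0$. Moreover, $\mathbb Es_a^2\to v$ and $\mathbb Es_aw_a=\mathbb Ew_a^2\to\mathcal I$.

By (8) and orthogonality, $(S_N,\Delta_N)$ differs from $(n/N)^{d/2}\sum_a(s_a,w_a)$ by $o(1)$ in $L^2$. The summands have bounded fourth moments and $k\to\infty$. Lyapunov's theorem gives

$$(S_N,\Delta_N)\to\mathcal N\left(0,\begin{pmatrix}v&\mathcal I\\ \mathcal I&\mathcal I\end{pmatrix}\right)\quad\text{in law}.\tag{10}$$

This proves (i) for bounded $g$. Bounded functions are dense in $\mathcal H$, so (3) gives the general case.

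*Step 4: adding grains.* Assume now that $g\ge0$. For $s\ge0$, let $\mathbb E_s$ denote expectation under the intensity $(1+sg/\sqrt t)\nu$. Let $\mathcal L(s)$ and $L(s)=\mathbb E\{\mathcal L(s)\mid\mathcal F_n\}$ be the complete and observed likelihood ratios. Both are continuously differentiable in $L^1$, with derivatives $\mathcal L(s)S(s)$ and $L(s)\Delta(s)$, where

$$S(s)=t^{-1/2}\Big\{\int_{A_n}\frac{g}{1+sg/\sqrt t}\,d\xi-\int_{A_n}g\,d\lambda\Big\},\qquad\Delta(s)=\mathbb E_s\{S(s)\mid\mathcal F_n\}.$$

The key inequality is

$$\mathbb E_s\,\Delta(s)^2\le\mathcal I_n.\tag{11}$$

To prove it, let $W$ be an independent superposition with intensity $sg\nu/\sqrt t$, restricted to $\Lambda_n$. If $Y$ has parameter $u\ge0$, then $Y\oplus W$ has parameter $s+u$. For a bounded function $F$ of the data, put $\bar F(y)=\mathbb EF(y\oplus W)$. Then $\mathbb E_{s+u}F=\mathbb E_u\bar F$. Differentiate at $u=0$ and apply the Cauchy–Schwarz and Jensen inequalities:

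$$\{\mathbb E_s[F\Delta(s)]\}^2=\{\mathbb E[\bar F\Delta_n]\}^2\le\mathcal I_n\,\mathbb E\bar F^2\le\mathcal I_n\,\mathbb E_sF^2 .$$

As $F$ is arbitrary, (11) follows.

Fix $s\in[0,1]$ and put $R(s)=\Delta_n-s\mathcal I$. We have $\mathcal L(s)=e^{sS_n-s^2v/2}+o_P(1)$ by (5), and $S(s)=S_n-sv+o_P(1)$. All moments of $\mathcal L(s)$, $S(s)$ and $R(s)$ are bounded, uniformly in $n$ and $s\in[0,1]$. For $\mathcal L(s)$, this comes from

$$\mathbb E\,\mathcal L(s)^q=\exp\int_{A_n}\{(1+sg/\sqrt t)^q-1-qsg/\sqrt t\}\,d\lambda .$$

We can thus pass to the limit in expectations by means of (10). Tilting the Gaussian law in (10) by $e^{sS-s^2v/2}$ shifts its mean to $(sv,s\mathcal I)$ and preserves its covariance. Hence $\mathbb E_s[S(s)R(s)]\to\mathcal I$ and $\mathbb E_sR(s)^2\to\mathcal I$. Since $R(s)$ is $\mathcal F_n$-measurable, (11) yields

$$\mathbb E_s\{\Delta(s)-R(s)\}^2\le\mathcal I_n-2\,\mathbb E_s[S(s)R(s)]+\mathbb E_sR(s)^2\to0 .$$

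Now differentiate $L(s)\exp(-s\Delta_n+s^2\mathcal I/2)$ on the event $\{|\Delta_n|\le M\}$. By dominated convergence,

$$\mathbb E\Big[\big|L(1)e^{-\Delta_n+\mathcal I/2}-1\big|\,;\,|\Delta_n|\le M\Big]\le e^{M+\mathcal I}\int_0^1\mathbb E_s|\Delta(s)-R(s)|\,ds\to0 .$$

The difference $\mathcal L(1)-e^{S_n-v/2}$ tends to zero in probability and is bounded in $L^2$, so it tends to zero in $L^1$. Since $\Delta_n$ is tight, we conclude that, for every bounded $g\ge0$,

$$\mathbb E\big\{e^{S_n(g)-\Delta_n(g)}\mid\mathcal F_n\big\}\to e^{\{v(g)-\mathcal I(g)\}/2}\quad\text{in probability}.\tag{12}$$

*Step 5: perturbations of either sign.* Let $g=g^+-g^-$ be bounded. Let $\kappa_n$ be the conditional law, given $\mathcal F_n$, of the pair $\big((S_n-\Delta_n)(g^+),(S_n-\Delta_n)(g^-)\big)$. Apply (12) to $ag^++bg^-$ with $a,b>0$. At each such $(a,b)$, the Laplace transform of $\kappa_n$ converges in probability to that of a fixed centered Gaussian law $\kappa$.

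Every subsequence has a further subsequence along which this convergence holds almost surely at all rational $(a,b)$. By convexity it then holds on the whole open quadrant. Tilt $\kappa_n$ and $\kappa$ by $e^{z_1+z_2}$ and normalize. The Laplace transforms of the tilted laws converge near the origin, so these laws converge weakly. Undoing the tilt, the integrals of continuous compactly supported functions under $\kappa_n$ converge to those under $\kappa$. Since $\kappa$ is a probability, $\kappa_n\to\kappa$ weakly.

This proves (ii) for bounded $g$. By (3), the expected bounded Lipschitz distance between the conditional laws associated with $g$ and $g'$ is at most $3^{d/2}\|g-g'\|_{\mathcal H}$. Hence (ii) holds on $\mathcal H$.

*Step 6: the likelihood ratio.* The variables $\mathcal L_n$ in (5) are nonnegative with mean one, and their limit in law has mean one. They are therefore uniformly integrable. So, up to an error in $L^1$ which vanishes when $n\to\infty$ and then $M\to\infty$, $L_n$ equals

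$$\mathbb E\big\{\min(e^{S_n-v/2},M)\mid\mathcal F_n\big\}.$$

The function $z\mapsto\min(e^{\Delta_n+z-v/2},M)$ is bounded by $M$ and is $M$-Lipschitz. By (ii), we may replace $S_n-\Delta_n$ by an independent $\mathcal N(0,v-\mathcal I)$ variable, at a cost $o_P(1)$. Letting $M\to\infty$ and using the tightness of $\Delta_n$, we get $L_n=e^{\Delta_n-\mathcal I/2}+o_P(1)$. This is (4). ∎

## 3.2 Positivity of the information

Expansion (4) is useful only when $\mathcal I(g)>0$. Under long-range dependence this is not obvious, because empirical averages can converge more slowly than $t^{-1/2}$.

For a bounded function $F$ of $Y_{\Lambda_\ell}$, put $\dot F(g)=\ell^{d/2}\,\mathbb E[F\Delta_\ell(g)]$. This is the derivative of $\mathbb EF$ in the direction $g$, and it does not depend on the choice of $\ell$. For a local character, the Mecke formula gives

$$\dot\chi(g)=-e^{-\Psi(\chi)}\int\{1-\chi(\gamma^x)\}\,g\,d\lambda.\tag{13}$$

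**Theorem 2.** *Assume $H_1$ and let $g\in\mathcal H$. Then $\mathcal I(g)>0$ if and only if $\mathcal I_\ell(g)>0$ for some $\ell$. Under $H_3$, this holds if and only if $\dot\chi(g)\ne0$ for some local character $\chi$.*

*Proof of Theorem 2.* The local characters supported by $\Lambda_\ell$ are stable under products and generate $\mathcal F_\ell$. This gives the second assertion. In the first one, only sufficiency needs a proof.

Fix $\ell$ and let $b\ge2\ell$ be an integer. Keep only widely spaced blocks of the field:

$$Y'_j=(Y_{bj+w})_{w\in\Lambda_\ell}\in E^{\Lambda_\ell}.$$

This is again a Poisson superposition. Write each germ as $bj+u$ with $u\in\Lambda_b$, and take $j$ as the new germ and $(u,m)$ as the new mark. Discard the marks which are not in $A(b\mathbb Z^d+\Lambda_\ell)$, and take $r'=1+\lceil r/b\rceil$ as the new radius.

For a given $m$, at most $\min(b,\ell+2r)^d$ values of $u$ are kept. Moreover $\min(b,\ell+2r)\,r'\le7\ell r$ and $r'\le3r$. So the integral in $H_1$ for the new model is bounded uniformly in $b$. Likewise, the new norm of $g$ is at most $(7\ell)^{d/2}\|g\|_{\mathcal H}$.

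Let $\mathcal I'_n$ and $\mathcal I'$ be the informations of the new model. The blocks indexed by $\Lambda_n$ lie in a cube of side $bn$, and the points which cannot reach them do not contribute to their score. Hence $n^d\mathcal I'_n\le(bn)^d\mathcal I_{bn}$, which gives

$$\mathcal I(g)\ge b^{-d}\,\mathcal I'(g).\tag{14}$$

Suppose that $g$ is bounded. Fix $n$, let $b\to\infty$, and delete the grains with $r>\rho=\lfloor b/4\rfloor$. This alters $Y'_{\Lambda_n}$ with probability at most $n^d\epsilon(\ell,\rho)\to0$. After the deletion the blocks are independent, and the information per block is $\ell^d\mathcal I_\ell^\rho$. By (6), $\mathcal I'_n\to\ell^d\mathcal I_\ell$.

Inequality (9) holds for the new model with a sequence $\omega$ that does not depend on $b$. Letting $b\to\infty$ and then $n\to\infty$, we obtain

$$\liminf_{b\to\infty}\mathcal I'(g)\ge\ell^d\,\mathcal I_\ell(g).$$

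By (3) and the uniform bound on the new norm, this extends to every $g\in\mathcal H$. If $\mathcal I_\ell(g)>0$, then (14) with $b$ large shows that $\mathcal I(g)>0$. ∎

## 3.3 Information carried by the characters

Assume $H_2$. For a bounded function $F$ of $Y_{\Lambda_\ell}$, let $\bar F_n$ be the average of $F(\tau_iY)$ over the $i$ such that $i+\Lambda_\ell\subset\Lambda_n$. Put

$$T_n(F)=\sqrt t\,(\bar F_n-\mathbb EF),\qquad\sigma^2(F)=\sum_{i\in\mathbb Z^d}\operatorname{cov}\{F(Y),F(\tau_iY)\}.$$

By (2), this series is dominated by a multiple of

$$\sum_i\lambda\{A_\ell\cap A(i+\Lambda_\ell)\}=\int(\ell+2r)^{2d}\,d\nu<\infty.\tag{15}$$

Thus $\operatorname{var}T_n(F)\to\sigma^2(F)$. By dominated convergence, the corresponding series for $F(Y)-F(Y^\rho)$ tends to zero as $\rho\to\infty$. The central limit theorem for finitely dependent fields then shows that $T_n(F)\to\mathcal N(0,\sigma^2(F))$ in law.

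By stationarity, $\mathbb E[T_n(F)\Delta_n(g)]=\mathbb E[T_n(F)S_n(g)]=\dot F(g)$. Hence

$$\lim_{n\to\infty}\mathbb E\{\Delta_n(g)-T_n(F)\}^2=\mathcal I(g)-2\dot F(g)+\sigma^2(F).\tag{16}$$

**Theorem 3.** *Assume $H_2$ and $H_3$. For every $g\in\mathcal H$,*

$$\mathcal I(g)=\sup_F\{2\dot F(g)-\sigma^2(F)\},$$

*where $F$ ranges over the finite linear combinations of local characters.*

By (1) and (13), the right-hand side involves only integrals over a single grain. The information of the likelihood can therefore be approached without evaluating the likelihood.

*Proof of Theorem 3.* We must make (16) arbitrarily small. Let $\phi(Y_{\Lambda_\ell})$ be $\Delta_\ell(g)$ clipped to $[-M,M]$, and put $F=\ell^{-d/2}\phi$. Let $Z\sim\mathcal N(0,\mathcal I(g))$, and let $\bar Z$ be its clipped version. By Theorem 1(i) and (3), $\dot F(g)\to\mathbb E[Z\bar Z]$ and $\mathbb E\phi^2\to\mathbb E\bar Z^2$ as $\ell\to\infty$.

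Take $\rho=\lceil\ell^{2/3}\rceil$ and $b=\ell+2\rho$. Split the sum defining $T_n(F)$ into residue classes modulo $b$. The triangle inequality in $L^2$ gives

$$\sigma^2(F)\le(b/\ell)^d\sum_{j\in\mathbb Z^d}|\operatorname{cov}\{\phi(Y),\phi(\tau_{bj}Y)\}| .$$

A point which belongs to two of the sets $A(bj+\Lambda_\ell)$ has $r>\rho$, and it belongs to at most $(2+2r/\ell)^d$ of them. By (2), the terms with $j\ne0$ add up to at most

$$4M^2\int_{r>\rho}(\ell+2r)^d(2+2r/\ell)^d\,d\nu\le CM^2(\ell^d\rho^{-2d}+\ell^{-d})\to0 .$$

So the upper limit of (16), as $\ell\to\infty$, is at most $\mathbb E(Z-\bar Z)^2$. This is small when $M$ is large.

It remains to approximate $F$, for fixed $\ell$ and $M$, by combinations of characters in the seminorm $\sigma$. The bounded functions of $Y_{\Lambda_\ell}$ which can be so approximated form a vector space. By (2), (15) and dominated convergence, this space is closed under bounded pointwise limits. It contains the constants and the local characters supported by $\Lambda_\ell$. By the functional monotone class theorem, it contains $F$. ∎

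## 3.4 Convergence of the exact and CB–posterior distributions

Consider now a family $\{\nu_\alpha:\alpha\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is a compact box. The true value $\theta$ is any interior point, and the prior density $c$ is continuous and positive on $\Theta$. From here on, subscripts on $\mathbb E$ and $\mathbb P$ refer to this parameter. We assume the following.

$H_4$ : $\nu_\alpha=f_\alpha\nu_*$ for a fixed measure $\nu_*$, where $f_\alpha(m)$ is positive and continuously differentiable in $\alpha$. With $g_\alpha=\mathbf{grad}\log f_\alpha$, we have $\sup_\alpha\int(r+|g_\alpha|)^q\,d\nu_\alpha<\infty$ for every $q\geq 1$.

$H_5$ : for $\alpha\ne\theta$, the laws of $Y$ under $\alpha$ and $\theta$ differ. For $h\ne0$, some local character satisfies $\dot\chi(h'g_\theta)\ne0$.

Let $\chi_1,\chi_2,\dots$ enumerate the local characters supported by $\{1,2,\dots\}^d$. Let $\hat\mu_k$ be the vector of the empirical averages of the first $k$ of them. Formula (1) gives its mean $\mu_k(\alpha)$ and its limit variance

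$$V_k(\alpha)=\Big(\sum_{i\in\mathbb Z^d}\operatorname{cov}_\alpha\{\chi_a(Y),\chi_b(\tau_iY)\}\Big)_{a,b\le k}.$$

With $V^+$ denoting the Moore–Penrose inverse, the contrast is

$$U_{n,k}(\alpha)=\tfrac12\{\hat\mu_k-\mu_k(\alpha)\}'\,V_k(\alpha)^+\,\{\hat\mu_k-\mu_k(\alpha)\}.\tag{17}$$

This is the weighted least squares contrast of Soubeyrand et al. (2008, section 4.3), with characters in place of their two moments. Let $J_k$ be the Jacobian matrix of $\mu_k$ at $\theta$. Define the matrices $I_{\theta,k}$ and $\mathcal I_\theta$ by

$$I_{\theta,k}=J_k'V_k(\theta)^+J_k,\qquad h'\mathcal I_\theta h=\mathcal I(h'g_\theta).$$

We denote by $\Pi_n$ the exact posterior distribution and by $\Pi_{n,k}$ the CB–posterior distribution. The total variation distance is $\|P-Q\|=\sup_B|P(B)-Q(B)|$.

**Theorem 4.** *Assume $H_3$, $H_4$ and $H_5$. The following holds under $\theta$.*

*(i) The matrix $\mathcal I_\theta$ is invertible. If $\hat\theta_n$ is the maximum likelihood estimator or the exact MAP estimator, then*

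$$\sqrt t(\hat\theta_n-\theta)\to\mathcal N(0,\mathcal I_\theta^{-1})\text{ in law},\qquad\big\|\Pi_n-\mathcal N(\hat\theta_n,(t\mathcal I_\theta)^{-1})\big\|=o_P(1).$$

*(ii) For every large enough $k$, the contrast (17) is calibrated, with $\Gamma_\theta=I_\theta=I_{\theta,k}$ invertible. The CB–MAP estimator $\tilde\theta_{n,k}$ satisfies*

$$\sqrt t(\tilde\theta_{n,k}-\theta)\to\mathcal N(0,I_{\theta,k}^{-1})\text{ in law},\qquad\big\|\Pi_{n,k}-\mathcal N(\tilde\theta_{n,k},(tI_{\theta,k})^{-1})\big\|=o_P(1).$$

*(iii) The matrices $I_{\theta,k}$ increase to $\mathcal I_\theta$, and for large $k$*

$$\limsup_{n\to\infty}\mathbb E_\theta\|\Pi_n-\Pi_{n,k}\|\le\frac12\Big(\log\frac{\det\mathcal I_\theta}{\det I_{\theta,k}}\Big)^{1/2}.\tag{18}$$

*In particular, the left-hand side tends to zero as $k\to\infty$.*

*Proof of Theorem 4.*

*Step 1: regularity and identifiability.* By $H_4$, the map $\alpha\mapsto f_\alpha$ is Lipschitz in $L^1(\nu_*)$. Pointwise continuity and the uniform moment bounds then show that $\int w\,P(g_\alpha)\,d\nu_\alpha$ is continuous in $\alpha$, for every polynomial $P$ and every function $w$ of the mark with polynomial growth in $r$. It follows that $\mu_k$ is continuously differentiable, with derivative given by (13). The matrix $V_k$ is continuous, because the series (15) converges uniformly in $\alpha$.

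The functions $g_n=2\sqrt t\{(f_{\theta+h/\sqrt t}/f_\theta)^{1/2}-1\}$ converge pointwise to $h'g_\theta$. By the Cauchy–Schwarz inequality, $\|g_n\|_{\mathcal H}^2$ is at most the average of $\int r^d(h'g_\alpha)^2\,d\nu_\alpha$ over the segment from $\theta$ to $\theta+h/\sqrt t$. This average tends to $\|h'g_\theta\|_{\mathcal H}^2$. Hence $g_n\to h'g_\theta$ in $\mathcal H$, as in van der Vaart (1998, Lemma 7.6), and Theorem 1 applies.

By $H_5$ and Theorem 2, $\mathcal I_\theta$ is invertible. Also by $H_5$, $J_k$ has rank $p$ for large $k$. The characters determine the law of $Y$, so the closed sets $\{\alpha:\mu_k(\alpha)=\mu_k(\theta)\}$ decrease to $\{\theta\}$. By compactness, for every large $k$ there is $c_0>0$ such that

$$|\mu_k(\alpha)-\mu_k(\theta)|\ge c_0|\alpha-\theta|\qquad\text{for all }\alpha\in\Theta.\tag{19}$$

Fix such a $k$ and put $Z_n=\sqrt t\{\hat\mu_k-\mu_k(\theta)\}$. By section 3.3, $Z_n\to\mathcal N(0,V_k(\theta))$ in law.

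*Step 2: the kernel of $V_k(\alpha)$ does not depend on $\alpha$.* For a bounded function $F$ of $Y_{\Lambda_\ell}$, let

$$G_m=\sum_iD_{(0,m)}F(\tau_iY).$$

The sum has at most $(\ell+2r)^d$ nonzero terms. We show that $\sigma^2(F)=0$ if and only if $G_m=0$ almost surely for almost every $m$.

Suppose that $G$ vanishes, and apply the Poincaré inequality to $\Phi=\sum_{i\in\Lambda_n}F(\tau_iY)$. For almost every $m$, only the germs $j$ within distance $r+\ell$ of the boundary of $\Lambda_n$ contribute to $\sum_j\mathbb E(D_{(j,m)}\Phi)^2$. This sum is therefore $o(t)$. It is also at most $Ct(\ell+2r)^{2d}$. Dominated convergence gives $\sigma^2(F)=0$.

Conversely, let $u(m,\xi)$ be bounded and depend on $\xi$ only through the points whose germs lie in a fixed finite set. Put

$$X=\sum_{(0,m)\in\xi}u(m,\xi-\delta_{(0,m)})-\int u(m,\xi)\,\nu(dm).$$

The Mecke formula gives $\sum_i\operatorname{cov}\{F(\tau_iY),X\}=\int\mathbb E[uG_m]\,\nu(dm)$, and the series converges absolutely. Its value is the limit of $t^{-1}\operatorname{cov}(\Phi,\sum_{j\in\Lambda_n}X\circ\tau_j)$. The translates of $X$ are square integrable and finitely dependent, so this limit is zero if $\sigma^2(F)=0$. As $u$ is arbitrary, $G$ vanishes.

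For each $m$, $G_m$ depends on a finite window of $Y$. Since $f_\alpha>0$, the laws of a finite window under different values of $\alpha$ are equivalent, and so are the $\nu_\alpha$. The criterion is thus independent of $\alpha$.

Two facts follow. First, $V_k^+$ is continuous, and uniformly positive on the common range of the $V_k(\alpha)$. Second, $\sigma^2(F)=0$ implies $\dot F=0$, because $\dot F(g)=\mathbb E[T_n(F)S_n(g)]$. Integrating along a segment, $\mu_k(\alpha)-\mu_k(\theta)$ lies in that common range.

*Step 3: moments of the empirical averages.* We use the argument of El Machkouri et al. (2013). Enumerate the sites $j$ and reveal in turn the points with germ $j$. Let $d_j$ be the resulting martingale increments of $\sum_iF(\tau_iY)$, where $i$ ranges over at most $t$ sites. Comparing with the field in which the points with germ $j$ are resampled, we get, for $q\ge2$,

$$\|d_j\|_q\le C\sum_ib_{i-j},\qquad b_i=\sup_\alpha\nu_\alpha(r\ge|i|-\ell)^{1/q}.$$

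By $H_4$, $\sum_ib_i<\infty$. The Burkholder and Minkowski inequalities give $\|\sum_jd_j\|_q^2\le C\sum_j\|d_j\|_q^2\le Ct$.

So all moments of $\sqrt t\{\hat\mu_k-\mu_k(\alpha)\}$ under $\alpha$ are bounded, uniformly in $n$ and $\alpha$. With (19), this yields, for all $M$ and $q$,

$$\mathbb P_{\theta+h/\sqrt t}\,(|Z_n|\le M)\le C_{M,q}(1+|h|)^{-q}.\tag{20}$$

*Step 4: the exact likelihood.* We follow the scheme of Ibragimov and Has'minskii (1981). Write $\alpha=\theta+h/\sqrt t$ and $\Delta_n=\Delta_n(g_\theta)$. Let $\mathcal L_n(h)$ be the complete likelihood ratio. Compute $L_n(h)=\mathbb E_\theta\{\mathcal L_n(h)\mid\mathcal F_n\}$ from a regular conditional law of $\xi\cap A_n$.

Divide $\sqrt t(\Theta-\theta)$ into boxes $Q$ with sides between 1 and 2. Fix $q>p$ and put $\zeta=\mathcal L_n^{1/q}$. The gradient of $\zeta$ is $\zeta S_{n,\alpha}/q$, where $S_{n,\alpha}$ is the complete score at $\alpha$. By $H_4$ and the cumulant formula, the moments of $S_{n,\alpha}$ under $\alpha$ are uniformly bounded.

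Let $\|\zeta\|_Q$ be the Hölder norm of exponent $1-p/q$ on $Q$. Morrey's inequality gives

$$\|\zeta\|_Q^q\le C\int_Q\mathcal L_n(h)\,(1+|S_{n,\alpha}|^q)\,dh .$$

By a change of measure and the Cauchy–Schwarz inequality, for every $B\in\mathcal F_n$,

$$\mathbb E_\theta\big[\|\zeta\|_Q^q\,;B\big]\le C\sup_{h\in Q}\mathbb P_\alpha(B)^{1/2}.\tag{21}$$

The Hölder norm of $L_n$ on $Q$ is at most $C\,\mathbb E_\theta(\|\zeta\|_Q^q\mid\mathcal F_n)$. Taking for $B$ the whole space shows that $L_n$ is continuous, and that (4) holds uniformly on compact sets of $h$.

Now take $B=\{|Z_n|\le M\}$. By (20) and (21), the sum of $\mathbb E_\theta[\sup_QL_n;B]$ over the boxes which meet $\{|h|>R\}$ tends to zero as $R\to\infty$, uniformly in $n$. Extend $L_n$ by zero outside $\sqrt t(\Theta-\theta)$. Since $Z_n$ and $\Delta_n$ are tight,

$$L_n(h)-\exp\big(h'\Delta_n-\tfrac12h'\mathcal I_\theta h\big)\to0$$

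in probability, both uniformly in $h$ and in $L^1(dh)$. The same holds after multiplying $L_n(h)$ by $c(\alpha)/c(\theta)$.

Uniform convergence gives $\sqrt t(\hat\theta_n-\theta)=\mathcal I_\theta^{-1}\Delta_n+o_P(1)$. Convergence in $L^1$ shows that the posterior law of $h$ is within $o_P(1)$ of $\mathcal N(\mathcal I_\theta^{-1}\Delta_n,\mathcal I_\theta^{-1})$. This proves (i).

*Step 5: the contrast.* By Steps 1 and 2, uniformly on compact sets of $h$,

$$tU_{n,k}(\theta+h/\sqrt t)=\tfrac12(Z_n-J_kh)'V_k(\theta)^+(Z_n-J_kh)+o_P(1).$$

By (19) and Step 2, the left-hand side is at least $c_1|h|^2-C|Z_n|^2$ on the whole parameter set, for some $c_1>0$.

The columns of $J_k$ are independent and lie in the range of $V_k(\theta)$, so $I_{\theta,k}$ is invertible. The vector $G_n=J_k'V_k(\theta)^+Z_n$ is asymptotically $\mathcal N(0,I_{\theta,k})$, so the contrast is calibrated. As in Step 4, $\sqrt t(\tilde\theta_{n,k}-\theta)=I_{\theta,k}^{-1}G_n+o_P(1)$, and the CB–posterior law of $h$ is within $o_P(1)$ of $\mathcal N(I_{\theta,k}^{-1}G_n,I_{\theta,k}^{-1})$. This proves (ii).

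*Step 6: comparison.* We have $h'I_{\theta,k}h=\max_a\{2a'J_kh-a'V_k(\theta)a\}$. By Theorem 3, this increases to $h'\mathcal I_\theta h$.

Since $\operatorname{cov}(G_n,\Delta_n)=I_{\theta,k}$, the difference between the two Gaussian centers has mean zero and limit variance $I_{\theta,k}^{-1}-\mathcal I_\theta^{-1}$. The expected Kullback–Leibler divergence of the Gaussian law of Step 4 with respect to that of Step 5 therefore tends to

$$\tfrac12\Big[\log\frac{\det\mathcal I_\theta}{\det I_{\theta,k}}-p+\operatorname{tr}(I_{\theta,k}\mathcal I_\theta^{-1})+\operatorname{tr}\{I_{\theta,k}(I_{\theta,k}^{-1}-\mathcal I_\theta^{-1})\}\Big]=\tfrac12\log\frac{\det\mathcal I_\theta}{\det I_{\theta,k}} .$$

The inequalities of Pinsker and Jensen give (18). ∎

## 3.5 Summary: what has to be checked

Assumptions $H_1$, $H_2$ and $H_4$ concern the law of a single grain, and $H_3$ holds for the examples of section 2.3. Assumption $H_5$ can be checked on the integrals $\Psi(\chi)$. Under $H_3$–$H_5$, no regular estimator has a limit variance below $\mathcal I_\theta^{-1}$, and the calibrated contrasts (17) come arbitrarily close to this bound.

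# 4 Applications in spatial statistics

## 4.1 The autosimilar model of soil roughness

In the model fitted by Soubeyrand et al. (2008), cylinders whose radius and height both equal $\varrho$ are thrown on the plane with intensity $\theta_1e^{-\theta_2\varrho}$. Their heights are added. Suppose that the surface is measured at $n$ points of a transect, with unit spacing.

Then $d=1$. A mark is $(u,z,\varrho)$, where $u\in[0,1)$ locates the center along the transect and $z$ is its signed distance to the transect, with $|z|<\varrho$. We have

$$\gamma_j=\varrho\,1\{(j-u)^2+z^2<\varrho^2\},\qquad r=1+\lceil\varrho\rceil,\qquad\nu_\theta=\theta_1e^{-\theta_2\varrho}\,du\,dz\,d\varrho .$$

Assumption $H_4$ holds on every compact box in $(0,\infty)^2$. To check $H_5$, take $\chi=e^{-Y_0}$ and $\chi'=e^{-Y_j}$. Let $a_j(\varrho)$ be the area common to two discs of radius $\varrho$ whose centers are at distance $|j|$. Then

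$$\Psi(\chi)+\Psi(\chi')-\Psi(\chi\chi')=\int_0^\infty(1-e^{-\varrho})^2\,a_j(\varrho)\,\theta_1e^{-\theta_2\varrho}\,d\varrho .$$

The function $a_j$ is positive exactly when $\varrho>|j|/2$. The difference between two distinct densities of the family has a constant nonzero sign for large $\varrho$, and so does every nonzero score. For large $j$, the integral therefore separates any two given parameter values, and has a nonzero derivative in any given direction.

Theorem 4 thus applies at every interior parameter. The same argument, with the character $1\{y=0\}$, covers the surface defined by the maximum height.

## 4.2 The Boolean model of balls

Let $\Xi\subset\mathbb R^d$ be the union of Poisson balls with intensity $dx\,f_\theta(\varrho)\,d\varrho$. It may be observed as a set or on a pixel grid. Take $\chi=1\{0\notin\Xi\}$ and $\chi'=1\{j\notin\Xi\}$. The combination of section 4.1 becomes $\int a_j(\varrho)f_\theta(\varrho)\,d\varrho$, where $a_j$ is now the volume common to two balls centered at $0$ and $j$.

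For gamma radii, $f_\theta(\varrho)=\theta_1\varrho^{\theta_2-1}e^{-\theta_3\varrho}$ with $\theta\in(0,\infty)^3$. Assumption $H_4$ holds on compact boxes, and the sign argument gives $H_5$. The maximum likelihood estimator is therefore asymptotically normal and efficient, in every dimension and at every covered fraction. Fitting sufficiently many void probabilities by (17) is arbitrarily close to efficient.

For Pareto radii, $f_\theta(\varrho)=\theta_1\varrho^{-1-\theta_2}1\{\varrho>1\}$ with $\theta_2>d$. Assumption $H_1$ holds, and $g_n\to h'g_\theta$ in $\mathcal H$ by dominated convergence. If $\theta_2\le2d$, then $\sum_j\int a_jf_\theta\,d\varrho=\infty$. By (1), the variance of the covered fraction of the pixels is then of larger order than $1/t$. Nevertheless, Theorems 1 and 2 and the sign argument show that the likelihood is LAN at rate $\sqrt t$, with an invertible information matrix, for every $\theta_2>d$. Theorem 4 does not cover this family.

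## 4.3 The Thomas process

Parents form a Poisson process with intensity $\theta_1$. Each has a Poisson number of offspring with mean $\theta_2$, displaced by independent $\mathcal N(0,\theta_3\mathrm{Id})$ vectors. Only the offspring are observed.

The mark consists of the position of the parent in its cell and the list of displacements. The scores are affine in the number of offspring and in the sum of the squared displacements. Hence $H_4$ holds on compact boxes in $(0,\infty)^3$.

The intensity of the process is $\theta_1\theta_2$. Its covariance density is $\theta_1\theta_2^2$ times the density of $\mathcal N(0,2\theta_3\mathrm{Id})$. These two quantities determine $\theta$, and their derivatives in a direction $h$ vanish together only if $h=0$. Now, if $\dot\chi(h'g_\theta)=0$ for every $\chi$, then $\Delta_\ell(h'g_\theta)=0$ for every $\ell$. The first two moments of the counts then have zero derivative in the direction $h$, so $h=0$. Thus $H_5$ holds, and Theorem 4 applies at every interior parameter, however much the clusters overlap.

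# 5 Discussion

Under $H_3$–$H_5$, replacing the likelihood of a Poisson superposition by a calibrated contrast need cost only an arbitrarily small fraction of the information. Inequality (18) also supports the proposal of Soubeyrand et al. (2008) to read the CB–posterior distribution in the Bayesian way, since it bounds the distance to the exact posterior by the information lost.

Theorem 1 depends on the superposition rule, and local dependence alone would not suffice. Let the $N_i$ be independent Poisson variables with mean $\theta$. For $i\le n$, record only whether $1\{N_i=0\}=1\{N_{i+1}=0\}$. This reveals the binary sequence up to a global exchange of its two values. At $\theta=\log2$, the likelihood ratio of $\theta+h/\sqrt n$ converges in law to $e^{-h^2/2}\cosh(hZ)$, with $Z$ standard normal, so LAN fails. Inequality (11) is what excludes such exceptional parameters from our models.

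The results have four limits.

- We do not know whether the logarithm in $H_1$ can be removed.
- Theorem 4 gives no rule for choosing $k$, and the number of characters needed may depend on $\theta$.
- When $H_2$ fails, we identify the information bound but construct no estimator which attains it.
- Parameters which move the grain law singularly, such as the common radius of identical balls, are not covered.

# References

Bickel, P. J., Ritov, Y. and Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.* 26, 1614–1635.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* 115, 293–346.

Davydov, Y., Molchanov, I. and Zuyev, S. (2008). Strictly stable distributions on convex cones. *Electron. J. Probab.* 13, 259–321.

El Machkouri, M., Volný, D. and Wu, W. B. (2013). A central limit theorem for stationary random fields. *Stochastic Process. Appl.* 123, 1–14.

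Feuerverger, A. and McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. *J. R. Statist. Soc. B* 43, 20–27.

Frazier, D. T., Drovandi, C. and Kohn, R. (2023). Calibrated generalized Bayesian inference. arXiv:2311.15485.

Heinrich, L. (1993). Asymptotic properties of minimum contrast estimators for parameters of Boolean models. *Metrika* 40, 67–94.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Janžura, M. (1997). Asymptotic results in parameter estimation for Gibbs random fields. *Kybernetika* 33, 133–159.

Lai, T. L. and Lim, J. (2015). Asymptotically efficient parameter estimation in hidden Markov spatio-temporal random fields. *Statist. Sinica* 25, 403–421.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16, 483–520.

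Lee, S., Mukherjee, R. and Mukherjee, S. (2025). Inference on Gaussian mixture models with dependent labels. arXiv:2510.06501.

Molchanov, I. (1997). *Statistics of the Boolean Model for Practitioners and Mathematicians*. Wiley.

Molchanov, I. and Stoyan, D. (1994). Asymptotic properties of estimators for parameters of the Boolean model. *Adv. Appl. Probab.* 26, 301–323.

Rebeschini, P. and van Handel, R. (2015). Phase transitions in nonlinear filtering. *Electron. J. Probab.* 20.

Ribatet, M., Cooley, D. and Davison, A. C. (2012). Bayesian inference from composite likelihoods, with an application to spatial extremes. *Statist. Sinica* 22, 813–845.

Soubeyrand, S., Carpentier, F., Desassis, N. and Chadœuf, J. (2008). Incorporating a contrast in the Bayesian formula: What consequences for the MAP estimator and the posterior distribution? Applications in spatial statistics. arXiv preprint.

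Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.

Stoehr, J. and Friel, N. (2015). Calibration of conditional composite likelihood for Bayesian inference on Gibbs random fields. arXiv:1502.01997.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van Lieshout, M. N. M. and van Zwet, E. W. (2001). Exact sampling from conditional Boolean models with applications to maximum likelihood inference. *Adv. Appl. Probab.* 33, 339–353.

Waagepetersen, R. and Guan, Y. (2009). Two-step estimation for inhomogeneous spatial point processes. *J. R. Statist. Soc. B* 71, 685–702.
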